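# Non-intersecting Brownian bridges between arbitrary densities: edge, limit shape and splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ non-intersecting Brownian bridges with diffusion constant $1/(2N)$, whose starting and ending points stay bounded and have arbitrary limiting distributions. We show that the edge of the large $N$ density is, at every intermediate time, the value of an explicit variational problem built from the two quantile functions. Its finite-dimensional version locates the top walker up to an error that vanishes in probability, uniformly over all endpoints in a fixed interval. We then represent the whole density by two Stieltjes transforms for each connected component of the occupied region. For piecewise flat boundary densities these are finite sums of logarithms. Finally, we give a necessary and sufficient condition for the walkers to split into separate groups. They never split if the quantile functions are Hölder continuous with exponents $\alpha+\beta>1$. This threshold is sharp: for symmetric power laws with $\alpha+\beta=1$ we compute the critical duration exactly.

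## I. Introduction

A single Brownian bridge with a small diffusion constant stays close to the segment joining its endpoints. Now let $N$ bridges with diffusion constant $1/(2N)$ run from the origin at time $0$ to the origin at time $1$, and forbid them to cross. For large $N$ they fill the ellipse $|x|\le2\sqrt{t(1-t)}$. For general endpoints $a_1\le\dots\le a_N$ and $b_1\le\dots\le b_N$, with limiting distributions $\mu$ and $\nu$, these vicious bridges again fill a deterministic region with a deterministic density $\rho(x,t)$. What are the region and the density?

An implicit answer is known. The density minimises a hydrodynamic action, found by Matytsin [2] for the Harish-Chandra–Itzykson–Zuber (HCIZ) integral and justified in Refs. [3–5]. The minimiser obeys a complex Burgers equation, but only the imaginary part of the solution is prescribed, at both ends of the time interval. The associated Riemann surface has genus zero, yet, as Huang points out, it is not easy to recover the solution from the boundary data [6, Remark 3.5].

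Explicit answers are scarce. They include free convolutions with a semicircle [9], two semicircles [10], and two symmetric starting and ending points [11]. For several starting and ending points and a short duration there is a vector equilibrium problem [12]. Maillard and Mourrat recently reviewed the solvable cases and gave a convergent numerical scheme for general densities [13].

Our starting point is the work of Grela, Majumdar and Schehr [1]. They observed that a flat final density turns the problem into an initial value problem. This gave them the density and its two edges in the flat-to-flat geometry, and they asked whether other configurations can be solved. In this paper we answer that question for all compactly supported $\mu$ and $\nu$. There are three results.

(i) *The edge.* For duration $1$ and $0<t<1$, the top walker is close to

$$
\Lambda_N(t)=\max\Big\{\sum_i a_i\xi_i^2+\sum_j b_j\eta_j^2+\frac{2}{\sqrt N}\sum_{i,j}\xi_i\sqrt{P_{ij}}\,\eta_j\Big\}. \tag{1}
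$$

The maximum is over $\xi,\eta\in\mathbb R^N$ with $|\xi|^2=1-t$ and $|\eta|^2=t$, and over doubly stochastic matrices $P$. The error vanishes in probability, uniformly over endpoints in a fixed interval, so gaps, clusters and outliers are all allowed. The continuum version of (1) is exactly the edge of $\rho$ (Theorems 1 and 2).

(ii) *The density.* In each connected component of $\{\rho>0\}$ one has $\pi t\rho=\operatorname{Im}z(\zeta)$, where $\zeta$ is the root of $(1-t)z(\zeta)+tw(\zeta)=x$ in the upper half-plane (Theorem 3). If $\mu,\nu$ have densities $\rho_0,\rho_1$, the two functions satisfy

$$
z(\zeta)=c-\int_0^\infty\frac{\rho_1(w(-q))}{\zeta+q}\,dq,\qquad 
w(\zeta)=c'+\int_0^\infty\frac{\rho_0(z(p))}{\zeta-p}\,dp , \tag{2}
$$

with real constants $c,c'$. For piecewise flat densities this is a finite system of elementary equations.

(iii) *Splitting.* The edge formula decides when the walkers separate into groups (Theorem 4). Separation across gaps in $\mu$ and $\nu$ is familiar [11,12], but it can also occur without gaps. Suppose that the quantile functions are $\pm\kappa|u-\frac12|^\alpha$ and $\pm\kappa'|u-\frac12|^\beta$, with $\alpha,\beta>0$ and $\alpha+\beta=1$. Then bridges of duration $t_f$ split exactly when

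$$
t_f\le t_c=\kappa\kappa'\,\alpha^\alpha\beta^\beta\,\frac{\sin\pi\alpha}{\pi}. \tag{3}
$$

For Hölder continuous quantile functions with exponents $\alpha+\beta>1$ they never split.

Several ideas come from earlier work. When $\nu$ is a point mass, (i) reduces to the known edge of a free convolution [9], a case of Lehner's formula [14]. The persistence of a zero of the density in that setting is studied in Ref. [19]. Parametrising a limit shape by a half-plane follows the theory of tilings [8,21]. We also use the standard duality for transport problems (see Ref. [4] for this action), Gibbs resampling [15] and concentration-compactness [16]. To our knowledge the variational formula, the solution for arbitrary measures and the threshold (3) are new.

The paper is organised as follows. Section II recalls the known facts that we use. Section III constructs solutions of the Burgers equation and shows that they are limit shapes. Section IV derives the edge, Section V the density, and Section VI the splitting transition. We conclude in Section VII, and leave three technical arguments to the appendices.

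## II. The large $N$ limit of the vicious bridges

Let $\lambda_1(t)<\dots<\lambda_N(t)$ be Brownian bridges with diffusion constant $1/(2N)$, conditioned not to meet for $0<t<t_f$. Coinciding endpoints are understood as a limit. Dividing times by $t_f$ and positions by $\sqrt{t_f}$, we set $t_f=1$ until Section VI. We use two known results.

**(K1)** (Refs. [3–5]; see [6, Theorem 2.1] and [7, Lemma 10.1].) Suppose that the endpoints stay in a fixed interval and that their empirical measures converge weakly to $\mu$ and $\nu$. Then the empirical measure of the $\lambda_i(t)$ converges in probability, in Lévy distance and uniformly in $t$, to a measure $m_t[\mu,\nu]$ depending only on $\mu$, $\nu$ and $t$. If $\mu$ and $\nu$ have bounded densities, then $m_t=\rho(x,t)dx$, where $(\rho,V)$ is the unique minimiser of

$$
S(\rho,V)=\int_0^1\!\!\int\Big(\frac12\rho V^2+\frac{\pi^2}{6}\rho^3\Big)dx\,dt \tag{4}
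$$

among weak solutions of $\partial_t\rho+\partial_x(\rho V)=0$ going from $\mu$ to $\nu$.

**(K2)** ([15, Lemmas 2.6 and 2.7].) Non-intersecting bridges, possibly conditioned to stay above a given curve, increase stochastically when the endpoints or the curve are raised.

We also allow $\mu$ and $\nu$ to have a common mass $M\neq1$, which corresponds to $MN$ walkers. Rescaling space by $\sqrt M$ reduces this to $M=1$ and multiplies (4) by a constant, so (K1) still applies.

A diagonal argument based on (K1) shows that $m_t[\mu,\nu]$ is weakly continuous in $(\mu,\nu)$ as long as the supports stay bounded. We write $\lambda_+(t)$ and $\lambda_-(t)$ for the largest and smallest points of the support of $m_t$. By (K2), they are monotone in the endpoints, and they move by at most $\varepsilon$ if every endpoint does.

## III. Limit shapes from the Burgers equation

In this section we construct a family of limit shapes without prescribing their boundary measures. Section V will show that every limit shape belongs to this family.

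### A. Droplets

A *droplet* $D$ consists of real numbers $c,c'$ and nonzero positive measures $\tau,\sigma$ on $(0,\infty)$, such that $d\hat\tau=d\tau(p)/p$ and $d\hat\sigma=d\sigma(q)/q$ are finite measures. We set

$$
\begin{aligned}
z(\zeta)&=c-\int\frac{d\sigma(q)}{\zeta+q}=z(0)+\int\frac{\zeta}{\zeta+q}\,d\hat\sigma(q),\\
w(\zeta)&=c'+\int\frac{d\tau(p)}{\zeta-p}=w(0)+\int\frac{\zeta}{\zeta-p}\,d\hat\tau(p),
\end{aligned} \tag{5}
$$

and $x_t(\zeta)=(1-t)z(\zeta)+tw(\zeta)$. The *trapezoid* of $D$ is the set where $0<t<1$ and $x_t(0)<x<x_t(\infty)$. Its *bases* are the intervals $(z(0),c)$ and $(w(0),c')$. The maps $p\mapsto z(p)$ and $q\mapsto w(-q)$ are increasing diffeomorphisms from $(0,\infty)$ onto these bases.

The *boundary measures* $\mu_D$ and $\nu_D$ are the images, under these two maps, of the finite measure

$$
d\Pi=\frac{d\tau(p)\,d\sigma(q)}{(p+q)^2}=\frac{pq}{(p+q)^2}\,d\hat\tau(p)\,d\hat\sigma(q). \tag{6}
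$$

Equivalently, $\mu_D$ is the image of $z'(p)d\tau(p)$ and $\nu_D$ is the image of $|w'(-q)|d\sigma(q)$. Their common mass is denoted by $M_D$.

Let $\mathbb H$ be the upper half-plane. For real $x$ and $0<t<1$, define

$$
\rho_D(x,t)=\frac{\operatorname{Im}z(\zeta)}{\pi t}=-\frac{\operatorname{Im}w(\zeta)}{\pi(1-t)}\quad\text{if }x_t(\zeta)=x\text{ for some }\zeta\in\mathbb H, \tag{7}
$$

and $\rho_D(x,t)=0$ otherwise. We say that $D_n\to D$ if $c_n,c_n'$ converge to $c,c'$ and $\hat\tau_n,\hat\sigma_n$ converge weakly on $(0,\infty)$ to $\hat\tau,\hat\sigma$. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) *The equation $x_t(\zeta)=x$ has at most one root in $\mathbb H$, counted with multiplicity. If it has one, then $(x,t)$ lies in the trapezoid.*

(b) *One has $\pi^2t(1-t)\rho_D^2\le M_D$.*

(c) *If $D_n\to D$ and $(x_n,t_n)\to(x,t)$ with $0<t<1$, then $\rho_{D_n}(x_n,t_n)\to\rho_D(x,t)$.*

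Thus $\rho_D$ is continuous, and real-analytic where it is positive. Since $\operatorname{Im}w<0<\operatorname{Im}z$ on $\mathbb H$, each $\zeta\in\mathbb H$ is the root for exactly one point $(x,t)$. The set $\{\rho_D>0\}$ is therefore a homeomorphic image of $\mathbb H$.

On this set, write $F=w(\zeta)-z(\zeta)=V-i\pi\rho_D$ with $V$ real. Differentiating $x_t(\zeta)=x$ gives $\partial_t\zeta=-F\partial_x\zeta$, and hence the Burgers equation

$$
\partial_tF+F\,\partial_xF=0 . \tag{8}
$$

Two operations on droplets will be useful.

*Reflection.* The functions $-z(1/\zeta)$ and $-w(1/\zeta)$ define a droplet, the mirror image of $D$ under $x\to-x$.

*Translation.* Suppose that the supports of $\tau$ and $\sigma$ start at $p_0>0$ and $q_0>0$. For $e\in(-q_0,p_0)$, the replacement $(p,q)\to(p-e,q+e)$ preserves the density, the boundary measures and the upper side of the trapezoid. The lower side becomes the line $t\mapsto x_t(e)$.

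On $(-q_0,p_0)$ we have $x_t''<0$. If $x_t$ attains a maximum there, slightly larger values of $x$ have non-real roots. By Lemma 1(a), this maximum is then the lower edge of $\rho_D(\cdot,t)$.

### B. A droplet is a limit shape

**Proposition 1.** *For every droplet and $0<t<1$, one has $m_t[\mu_D,\nu_D]=\rho_D(x,t)dx$.*

*Proof.* If $D_n\to D$, then the boundary measures converge by (5) and (6), and the densities converge boundedly by Lemma 1. It therefore suffices to treat a dense class of droplets. We take $\tau$ and $\sigma$ with continuous piecewise linear densities, positive exactly on intervals $(p_0,p_1)$ and $(q_0,q_1)$ with $p_0,q_0>0$. Then $z$ and $w$ extend continuously to the closed half-plane, including $\infty$.

*The occupied region.* The time attached to $\zeta$ is

$$
t(\zeta)=\frac{E_\sigma}{E_\tau+E_\sigma},\qquad E_\tau=\int\frac{d\tau(p)}{|\zeta-p|^2},\qquad E_\sigma=\int\frac{d\sigma(q)}{|\zeta+q|^2}.
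$$

Here $E_\tau$ is infinite exactly on $[p_0,p_1]$, and $E_\sigma$ exactly on $[-q_1,-q_0]$. By Fatou's lemma, the map $\zeta\mapsto(x,t)$ extends continuously to the boundary. It sends $p\in[p_0,p_1]$ to $(z(p),0)$, and $-q\in[-q_1,-q_0]$ to $(w(-q),1)$.

On the gap $(-q_0,p_0)$, the ratio $E_\tau/E_\sigma$ increases from $0$ to $\infty$ with positive derivative. This gap is therefore mapped onto the graph of an analytic function $\gamma_-(t)$. On it $x_t'(\zeta)=0$, so $\gamma_-'=F$. Both $F$ and $t$ decrease with $\zeta$, so $\gamma_-$ is convex. By reflection, the gap through $\infty$ gives a concave analytic graph $\gamma_+$ with $\gamma_+'=F$. We have $\gamma_-<\gamma_+$ at $t=0$ and $t=1$, and hence at all times.

For fixed $t$, the set $\{x:\rho_D>0\}$ is open, bounded and nonempty. By compactness, its boundary points are images of boundary points of $\mathbb H$. It is therefore the interval $(\gamma_-(t),\gamma_+(t))$.

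It follows that $\zeta\mapsto(x,t)$ is a homeomorphism from the closed half-plane onto the closed convex region between the two graphs. So $F$ is continuous on that region and real on its two sides. At $t=0$ we have $\rho_D(z(p),0)=d\tau/dp$, so the initial density is that of $\mu_D$. Likewise the final density is that of $\nu_D$.

*Minimality.* By (8), the form $F\,dx-\frac12F^2dt$ is closed. Its imaginary part gives the continuity equation, which holds on the whole strip because $\rho_D$ vanishes on the two sides. Its real part has a primitive $\varphi$ with

$$
\partial_x\varphi=V,\qquad \partial_t\varphi+\tfrac12(\partial_x\varphi)^2=\tfrac{\pi^2}{2}\rho_D^2 . \tag{9}
$$

Outside the region, extend $\varphi$ by $\varphi(\gamma_\pm,t)+\gamma_\pm'(x-\gamma_\pm)$. There,

$$
\partial_t\varphi+\tfrac12(\partial_x\varphi)^2=\gamma_\pm''\,(x-\gamma_\pm)\le0 .
$$

The extension is $C^1$ for $0<t<1$ and continuous for $0\le t\le1$, and $\partial_x\varphi$ is bounded.

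Let $(\tilde\rho,\tilde V)$ be a competitor of finite action. It is continuous in the quadratic Wasserstein distance [20, Chapter 8]. We may therefore test its continuity equation with $\varphi$ on $[\varepsilon,1-\varepsilon]$ and let $\varepsilon\to0$. This gives

$$
\int\varphi(\cdot,1)\,d\nu_D-\int\varphi(\cdot,0)\,d\mu_D
\le\iint\Big(\frac12\tilde V^2+\frac{\pi^2}2\rho_D^2\Big)\tilde\rho
\le S(\tilde\rho,\tilde V)+\frac{\pi^2}3\iint\rho_D^3,
$$

where we used $3\rho_D^2\tilde\rho\le\tilde\rho^3+2\rho_D^3$. Both inequalities are equalities for $(\rho_D,V)$. This pair is thus the minimiser, and (K1) concludes the proof. ∎

### C. Stacks of droplets

A *stack* is a finite or countable family of droplets $D_k$ whose trapezoids are disjoint and lie in a bounded set. The trapezoids are then ordered from bottom to top. The boundary measures and the density of a stack are the sums of those of its droplets. Its total mass is finite by (6).

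**Proposition 2.** *The density of a stack with boundary measures $\mu,\nu$ is the density of $m_t[\mu,\nu]$.*

*Proof.* By continuity of $m_t$, it suffices to treat a finite stack $D_1,\dots,D_r$, numbered upwards. We merge it into a single droplet $D^{(n)}$ by placing its members at very different scales.

Let $\hat\tau^{(n)}$ be the sum of the measures $\hat\tau_k$ dilated by $n^{3k}$, together with atoms of mass $w_{k+1}(0)-c_k'$ at $n^{3k+1}$ for $k<r$. Define $\hat\sigma^{(n)}$ in the same way, with atoms of mass $z_{k+1}(0)-c_k$ at $n^{3k+2}$. Give $D^{(n)}$ the lower side of $D_1$. Its upper side is then that of $D_r$.

By (5), $z^{(n)}(n^{3k}\zeta)\to z_k(\zeta)$, and similarly for $w$. The kernel in (6) tends to zero between different scales. Hence the boundary measures of $D^{(n)}$ tend to $\mu$ and $\nu$.

Hurwitz's theorem gives $\liminf\rho_{D^{(n)}}\ge\sum_k\rho_{D_k}$, since at most one term of the sum is nonzero. Proposition 1 and Fatou's lemma then give $m_t[\mu,\nu]\ge\sum_k\rho_{D_k}dx$. The two sides have the same mass, again by Proposition 1, so they are equal. ∎

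## IV. The edge as a function of time

### A. The variational formula

Let $a(u)$ and $b(v)$, defined on $(0,M)$, be the quantile functions of $\mu$ and $\nu$. For integrable $f,g\ge0$ we set

$$
\Psi(f,g)=\inf_{p,q>0}\Big\{\iint\frac{f(u)g(v)}{p(u)+q(v)}\,du\,dv+\int p\,du+\int q\,dv\Big\}, \tag{10}
$$

where the infimum is over positive integrable functions.

**Theorem 1.** *Let $\mu,\nu$ be compactly supported measures of the same mass $M>0$. For $0<t<1$,*

$$
\begin{aligned}
\lambda_+(t)&=\sup_{f,g}\Big\{\int af+\int bg+\Psi(f,g)\Big\}\\
&=\sup_{f,g,P}\Big\{\int af+\int bg+2\iint\sqrt{f(u)P(u,v)g(v)}\,du\,dv\Big\}.
\end{aligned} \tag{11}
$$

*Here $f,g\ge0$ satisfy $\int f=1-t$ and $\int g=t$, while $P\ge0$ satisfies $\int P\,du\le1$ and $\int P\,dv\le1$. The function $\lambda_+$ is concave.*

The lower edge follows by reflection. Taking $p=q$ constant shows that $|\lambda_\pm|\le K+\sqrt M$ when $\mu$ and $\nu$ are supported in $[-K,K]$.

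We prove the theorem in the next two subsections. For atomic measures, an optimiser will turn out to be the top droplet of a stack.

### B. Finitely many starting and ending points

Suppose that $a$ takes the value $a_i$ on a cell of length $\mu_i$, and $b$ the value $b_j$ on a cell of length $\nu_j$, with finitely many cells. For vectors $f,g\ge0$, define

$$
\Phi=\sum_{i,j}\frac{f_ig_j}{p_i+q_j}+\sum_i\mu_ip_i+\sum_j\nu_jq_j,\qquad \Psi_0(f,g)=\inf_{p,q>0}\Phi, \tag{12}
$$

$$
\Lambda(t)=\max\Big\{a\cdot f+b\cdot g+\Psi_0(f,g):\ \sum_if_i=1-t,\ \sum_jg_j=t\Big\}. \tag{13}
$$

The function $\Psi_0$ is nondecreasing, upper semicontinuous and homogeneous of degree one. It is also concave. Indeed, for $f,g>0$ substitute $p_i=r_if_i$ and $q_j=r_j'g_j$, and note that $f_ig_j/(r_if_i+r'_jg_j)$ is concave in $(f_i,g_j)$. Monotonicity and semicontinuity extend concavity to $f,g\ge0$.

Thus the maximum in (13) is attained, and $\Lambda$ is concave and continuous on $[0,1]$. Its end values are $\Lambda(0)=\max a_i$ and $\Lambda(1)=\max b_j$. Since $\Psi_0\ge\text{const}\cdot\sqrt{f_ig_j}$ for all $i,j$, it has infinite slope at both ends.

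Suppose that $f$ and $g$ have nonempty supports $I$ and $J$ of equal weight, $\sum_I\mu_i=\sum_J\nu_j$. The variables outside $I$ and $J$ can be sent to zero in (12). What remains, denoted by $\Phi_{IJ}$, depends only on the sums $s_{ij}=p_i+q_j$. It is strictly convex in these sums, and diverges when one of them tends to $0$ or $\infty$.

So $\Phi_{IJ}$ has a unique minimiser $(s_{ij})$, which can be represented with $p,q>0$. It satisfies

$$
f_i\sum_{j\in J}\frac{g_j}{(p_i+q_j)^2}=\mu_i\quad(i\in I),\qquad
g_j\sum_{i\in I}\frac{f_i}{(p_i+q_j)^2}=\nu_j\quad(j\in J). \tag{14}
$$

**Proposition 3.** *Let $\ell(t)=(1-t)c+tc'$ satisfy $\ell\ge\Lambda$ on $[0,1]$, with equality at $t_*$. Then $\mu,\nu$ are the boundary measures of a finite stack below $\ell$, made of droplets with finitely supported $\tau,\sigma$. Moreover, $\ell(t_*)$ belongs to the support of its density at time $t_*$.*

*Proof.* We use induction on the number of cells. The infinite slopes imply $0<t_*<1$. By homogeneity,

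$$
\sum_i(a_i-c)f_i+\sum_j(b_j-c')g_j+\Psi_0(f,g)\le0\qquad\text{for all }f,g\ge0. \tag{15}
$$

From now on, $(f,g)$ is a maximiser for $\Lambda(t_*)$, so that equality holds in (15). Let $I$ and $J$ be its supports.

*Step 1: the supports have equal weight.* Suppose that $\delta=\sum_J\nu_j-\sum_I\mu_i>0$. Choose $i_0\notin I$ and raise $f_{i_0}$ from $0$ to $\varepsilon$. For any $p,q>0$, put $h=\min_Jq_j$. The shift $(p,q)\to(p+h,q-h)$ lowers $\Phi_{IJ}$ by $\delta h$. Therefore

$$
\Phi\ge\Psi_0(f,g)+\delta h+\mu_{i_0}p_{i_0}+\frac{\varepsilon\min_Jg_j}{p_{i_0}+h}\ge\Psi_0(f,g)+\text{const}\cdot\sqrt\varepsilon .
$$

This contradicts (15) for small $\varepsilon$. The case $\delta<0$ is symmetric.

*Step 2: the top droplet.* Fix $p,q>0$ satisfying (14). Because the minimiser $(s_{ij})$ is unique, the envelope theorem shows that $\Psi_0$ is differentiable in the variables $f_i$ with $i\in I$ and $g_j$ with $j\in J$. Maximality in (15) gives

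$$
a_i=c-\sum_{j\in J}\frac{g_j}{p_i+q_j}\quad(i\in I),\qquad b_j=c'-\sum_{i\in I}\frac{f_i}{p_i+q_j}\quad(j\in J).
$$

Let $D$ be the droplet with $\tau=\sum_If_i\delta_{p_i}$ and $\sigma=\sum_Jg_j\delta_{q_j}$. These equations say that $z(p_i)=a_i$ and $w(-q_j)=b_j$. By (14), the boundary measures of $D$ are $\sum_I\mu_i\delta_{a_i}$ and $\sum_J\nu_j\delta_{b_j}$.

At time $t_*$, the coefficient of $1/\zeta$ in the expansion of $x_t$ at infinity vanishes. So $x_{t_*}(\zeta)=\ell(t_*)+C\zeta^{-2}+O(\zeta^{-3})$ with $C>0$. Every $x$ slightly below $\ell(t_*)$ therefore has a root in $\mathbb H$. If $I$ and $J$ contain all the cells, we are done.

*Step 3: the remaining walkers fit below.* Let $\Psi_1$ and $\Lambda_1$ denote the functions (12) and (13) for the remaining cells. Fix $t\in(0,1)$, and let $(\tilde f,\tilde g)$ be a maximiser for $\Lambda_1(t)$.

For the pair $(f+\varepsilon\tilde f,g+\varepsilon\tilde g)$, choose $p^\varepsilon,q^\varepsilon$ that bring $\Phi$ within $\varepsilon^2$ of its infimum. By (15),

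$$
\Phi\le\Psi_0(f,g)+\varepsilon\big[\ell(t)-a\cdot\tilde f-b\cdot\tilde g\big]+\varepsilon^2 .
$$

The left side is a sum of three parts:

- $\Phi_{IJ}$, which is at least $\Psi_0(f,g)$;
- the part belonging to the remaining cells, which is at least $\varepsilon\Psi_1(\tilde f,\tilde g)$;
- the cross terms, which are nonnegative.

As $\varepsilon\to0$, the first part must tend to its minimum and the second to zero. Hence $p_i^\varepsilon,q_j^\varepsilon\to0$ outside $I$ and $J$. Along a subsequence, the other variables tend to $(p-e,q+e)$ for some $e\in[-\min q_j,\min p_i]$. The cross terms divided by $\varepsilon$ then tend to

$$
(1-t)\sum_J\frac{g_j}{q_j+e}+t\sum_I\frac{f_i}{p_i-e}=\ell(t)-x_t(e).
$$

Comparing with the upper bound, we find that $e$ lies in the open interval and that $\Lambda_1(t)\le x_t(e)$.

So far $e$ depends on $t$. The function $x_t(e)-\Lambda_1(t)$ is concave in $e$, and convex and continuous in $t\in[0,1]$. Its supremum over $e$ is nonnegative for $0<t<1$, and hence, by convexity, at $t=0$ and $t=1$. The minimax theorem [17] gives

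$$
\sup_e\min_t\,[x_t(e)-\Lambda_1(t)]\ge0 .
$$

This supremum is attained, because $x_{1/2}(e)\to-\infty$ at both ends of the interval.

Translate $D$ by the optimal $e$. The lower side of its trapezoid then lies above $\Lambda_1$. Lower that line until it touches $\Lambda_1$, and apply the induction hypothesis to the remaining cells. ∎

The concave function $\Lambda$ has a supporting line at each $t\in(0,1)$. Propositions 2 and 3 therefore give $\lambda_+=\Lambda$.

### C. Arbitrary measures

Call the two suprema in (11) $\Lambda^{(1)}$ and $\Lambda^{(2)}$. The inequality $fg/(p+q)+P(p+q)\ge2\sqrt{fPg}$ gives

$$
\Psi(f,g)\ge2\iint\sqrt{fPg}, \tag{16}
$$

so $\Lambda^{(2)}\le\Lambda^{(1)}$. For step functions $a$ and $b$, we now show that $\Lambda^{(1)}\le\Lambda\le\Lambda^{(2)}$.

For the first inequality, take $f,g>0$ with cell integrals $f_i,g_j$. Given $p_i,q_j>0$, set $p(u)=\mu_ip_if(u)/f_i$ and $q(v)=\nu_jq_jg(v)/g_j$ on the corresponding cells. Apply Jensen's inequality to the concave function $fg/(rf+r'g)$ on each product of cells. It bounds the expression in (10) by $\Phi$, so $\Psi\le\Psi_0$. For $f,g\ge0$, add a small constant and let it tend to zero.

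For the second inequality, concavity lets us restrict (13) to strictly positive vectors, with a supremum in place of the maximum. Spread $f_i$ and $g_j$ uniformly over their cells. With $p,q$ as in (14), put

$$
P=\frac{f_ig_j}{\mu_i\nu_j(p_i+q_j)^2}
$$

on the product of cells $i$ and $j$. By (14), both marginals of $P$ equal one, and $2\iint\sqrt{fPg}=2\sum f_ig_j/(p_i+q_j)=\Psi_0$.

This proves (11) for step functions. In general, round $a$ and $b$ down to multiples of $\varepsilon$. Each of the three members of (11) changes by at most $\varepsilon$. Letting $\varepsilon\to0$ proves Theorem 1, including concavity. ∎

### D. The top walker at finite $N$

With $N$ cells of length $1/N$, the argument above needs only functions $f,g,P$ that are constant on cells. Writing their values as $N\xi_i^2$, $N\eta_j^2$ and $NP_{ij}$ turns (11) into (1). Thus $\Lambda_N$ is the edge $\lambda_+$ associated with the two empirical measures.

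**Theorem 2.** *For every $K>0$, $\varepsilon>0$ and $t\in(0,1)$,*

$$
\lim_{N\to\infty}\ \sup\ \operatorname{Prob}\big(|\lambda_N(t)-\Lambda_N(t)|>\varepsilon\big)=0,
$$

*where the supremum is over all ordered endpoints in $[-K,K]$.*

The proof is in Appendix B. Note that a single outlier can change $\Lambda_N(t)$ by an amount of order one, although it does not affect the limiting measures.

## V. The density for arbitrary boundary measures

### A. The general solution

**Theorem 3.** *Any two compactly supported measures $\mu,\nu$ of the same positive mass are the boundary measures of a stack. The stack can be chosen below any given line $\ell\ge\lambda_+$. For every stack with these boundary measures, the limiting density is*

$$
\rho(x,t)=\sum_k\rho_{D_k}(x,t),\qquad 0<t<1,
$$

*and the connected components of $\{\rho>0\}$ are the sets $\{\rho_{D_k}>0\}$.*

*Proof.* The last sentence follows from Proposition 2 and Section III.A, so only existence remains.

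Round the quantile functions down to multiples of $1/n$. The resulting atomic measures lie in a fixed interval $[-K,K]$, and their edge lies below $\ell$. Lower $\ell$ until it touches this edge. Proposition 3 then gives a finite stack below $\ell$.

We also need a lower bound on the trapezoids. Translate the lowest droplet by the point $e$ at which $x_{1/2}$ is maximal. Then $x_{1/2}(e)$ is the lower edge at time $\frac12$, so $x_{1/2}(e)\ge-K-\sqrt M$. Since $z(e),w(e)\le K$, both numbers are at least $-3K-2\sqrt M$.

Now merge each stack as in the proof of Proposition 2. We obtain single droplets whose trapezoids lie in a fixed bounded set below $\ell$, and whose boundary measures converge to $\mu$ and $\nu$. Appendix C extracts the required stack from such a sequence. ∎

By Lemma 1(b), this version of $\rho$ is continuous for $0<t<1$, so the set $\{\rho>0\}$ is unambiguous.

The bases of different trapezoids are disjoint. For each droplet $D$ of the stack, $\mu_D$ and $\nu_D$ are therefore the restrictions of $\mu$ and $\nu$ to its bases. If $\mu$ and $\nu$ have densities, this means

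$$
d\tau(p)=\rho_0(z(p))\,dp,\qquad d\sigma(q)=\rho_1(w(-q))\,dq . \tag{17}
$$

Substituting into (5) gives the system (2).

### B. Piecewise flat densities

Let $\rho_0=r_i\ge0$ on $(\bar a_{i-1},\bar a_i)$ for $1\le i\le m$, and $\rho_1=s_j\ge0$ on $(\bar b_{j-1},\bar b_j)$ for $1\le j\le n$. Both densities vanish elsewhere and have mass one, and their first and last heights are positive. Consider

$$
z(\zeta)=c-\sum_{j=1}^ns_j\ln\frac{\zeta+q_j}{\zeta+q_{j-1}},\qquad
w(\zeta)=c'+\sum_{i=1}^mr_i\ln\frac{\zeta-p_{i-1}}{\zeta-p_i}. \tag{18}
$$

**Corollary.** *Suppose that the two quantile functions do not jump at a common level, as is the case when one density has no gap. Then the equations*

$$
z(p_i)=\bar a_i\quad(0\le i\le m),\qquad w(-q_j)=\bar b_j\quad(0\le j\le n)
$$

*have a solution $c,c',p_i,q_j$ with $0<p_0<\dots<p_m$ and $0<q_0<\dots<q_n$. For every such solution, the density is given by (7), and $\lambda_-(t)=\max_{-q_0<e<p_0}x_t(e)$.*

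*Without the assumption on jumps, the density is a finite sum of droplets of the form (18).*

*Proof.* Take a stack from Theorem 3. The integral $\int d\tau/p$ is finite, so by (17) the step function $\rho_0$ vanishes just inside both ends of every base. The same holds for $\rho_1$. Hence there are finitely many droplets, and two neighbouring ones give a common jump of the quantile functions.

Integrating (17) gives (18), with $p_i$ and $q_j$ the preimages of the ends of the bins. Conversely, any solution defines a droplet with the prescribed boundary measures, so Proposition 1 applies. The formula for $\lambda_-$ was noted at the end of Section III.A. ∎

For example, let $\rho_0=\rho_1=1$ on $[0,1]$. By (18), $e^w$ is a Möbius function of $e^z$. It vanishes at $z=0$, is infinite at $z=1$, and equals $1$ when $e^z=0$. Therefore

$$
e^w=\frac{1-e^z}{1-e^{z-1}} .
$$

So $w$, as a function of $z$, is the initial Green's function of Ref. [1] at $t_f=1$. The relation $x=(1-t)z+tw$ is the equation of the characteristics used there.

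## VI. The splitting transition

In this section $\mu$ and $\nu$ are compactly supported probability measures, and the duration $t_f$ is arbitrary. We say that the bridges *split* if $\{\rho>0\}$ is disconnected. For $u_0\in(0,1)$, the *lower group* and the *upper group* are the boundary data obtained by restricting $a$ and $b$ to $(0,u_0)$ and to $(u_0,1)$.

**Theorem 4.**

(a) *The bridges split if and only if, for some $u_0$, the edge $\lambda_+$ of the lower group never exceeds the edge $\lambda_-$ of the upper group. Here each group is taken alone, and its edge is given by Theorem 1.*

(b) *They do not split for any $t_f$ if $a$ and $b$ are Hölder continuous with exponents $\alpha+\beta>1$. The same holds if one of $a,b$ is Lipschitz and the other is arbitrary.*

(c) *Let $\kappa,\kappa',\alpha,\beta>0$ with $\alpha+\beta=1$, and let*

$$
a(u)=\kappa\operatorname{sgn}(u-\tfrac12)\,|u-\tfrac12|^\alpha,\qquad b(v)=\kappa'\operatorname{sgn}(v-\tfrac12)\,|v-\tfrac12|^\beta .
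$$

*Then the bridges split if and only if $t_f\le t_c$, with $t_c$ given by (3).*

In the proof we rescale to $t_f=1$, which replaces $\kappa\kappa'$ by $\kappa\kappa'/t_f$.

### A. The general criterion

If the bridges split, the stack has at least two droplets. Cut it along the upper side of a trapezoid that is not the highest. This gives two stacks, for a lower and an upper group. By Proposition 2, their edges lie on opposite sides of the cut.

Conversely, suppose that the edges are ordered. One is concave and the other convex, so a straight line passes between them. By Theorem 3 and its reflection, the two groups have stacks on opposite sides of this line. Their union is a stack for $\mu,\nu$ with at least two droplets. This proves (a).

Now suppose that $a$ and $b$ are continuous at $u_0$. By (11), the edge of each group reaches at least the segment from $a(u_0)$ to $b(u_0)$. This segment is thus the only possible separating line. Put $A(u)=a(u_0)-a(u_0-u)$ and $B(v)=b(u_0)-b(u_0-v)$. By Theorem 1 and homogeneity, the lower group stays below the segment exactly when

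$$
\Psi(f,g)\le\int_0^{u_0}Af+\int_0^{u_0}Bg\qquad\text{for all }f,g\ge0 . \tag{19}
$$

Test (19) using (16), with $f,g$ constant on $(0,h)$ and zero elsewhere, and $P=1/h$ on $(0,h)^2$. Optimising the two constants gives the necessary condition

$$
h^3\le\int_0^hA\int_0^hB .
$$

For Hölder functions the right side is $O(h^{2+\alpha+\beta})$. If $\alpha+\beta>1$, the condition fails for small $h$.

Next let $b$ be Lipschitz. Then $\nu$ dominates a positive multiple of Lebesgue measure on its support, which is an interval. If there were two droplets, the point $c'$ of the lower one would be interior to that interval. Its measure $\sigma$ would then dominate a multiple of $dq$ for large $q$, contradicting $\int d\sigma/q<\infty$. The case where $a$ is Lipschitz is symmetric. This proves (b).

### B. The critical duration for power laws

In case (c), both quantile functions are locally Lipschitz away from $\frac12$. The test above therefore excludes every level except $u_0=\frac12$. By symmetry, the bridges split exactly when (19) holds for $A=\kappa u^\alpha$ and $B=\kappa'v^\beta$.

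Put $k=\alpha^\alpha\beta^\beta\sin(\pi\alpha)/\pi$. We must show that (19) is equivalent to $k\kappa\kappa'\ge1$. We use

$$
\int_0^\infty\frac{y^s\,dy}{(1+y)^2}=\frac{\pi s}{\sin\pi s}\quad(0<|s|<1),\qquad\int_0^\infty\frac{y^{\alpha-1}dy}{1+y}=\frac\pi{\sin\pi\alpha}.
$$

*Sufficiency.* Since $\Psi$ is nondecreasing, it suffices to treat $f,g>0$. Choose $p=\alpha Af$ and $q=\beta Bg$ in (10), and set $X=uAf$ and $Y=vBg$. The inequality $X^2+Y^2\ge2XY$ gives

$$
\frac{fg}{p+q}=\frac1{AB}\,\frac{XY}{\alpha vX+\beta uY}\le\frac1{AB}\,\frac{\beta uX+\alpha vY}{(\beta u+\alpha v)^2}.
$$

Integrate the $X$ term over all $v>0$ and the $Y$ term over all $u>0$. This yields

$$
\iint\frac{fg}{p+q}\le\frac1{k\kappa\kappa'}\Big(\beta\int Af+\alpha\int Bg\Big).
$$

Adding $\int p+\int q=\alpha\int Af+\beta\int Bg$ proves (19) when $k\kappa\kappa'\ge1$.

*Necessity.* The kernel

$$
P(u,v)=\frac{k\,u^\beta v^\alpha}{(\beta u+\alpha v)^2}
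$$

has both marginals equal to one on $(0,\infty)$. Apply (16) and (19) with $f=\xi^2/A$ and $g=\eta^2/B$, where $\xi,\eta\ge0$ vanish near the origin. They show that the kernel $T=\sqrt{P/(AB)}$ has operator norm at most one on $L^2(0,\frac12)$.

This kernel is homogeneous of degree $-1$. By dilation, its norm on $L^2(0,\frac12)$ equals its norm on $L^2(0,\infty)$. For a positive kernel of this homogeneity, the latter norm is [18, Theorem 319]

$$
\int_0^\infty T(1,v)\,v^{-1/2}dv=\sqrt{\frac k{\kappa\kappa'}}\int_0^\infty\frac{v^{\alpha-1}dv}{\beta+\alpha v}=\frac1{\sqrt{k\kappa\kappa'}} .
$$

Hence $k\kappa\kappa'\ge1$, which completes the proof of Theorem 4. ∎

As an example, take the density $|x|$ on $[-1,1]$ at both ends. Then $\alpha=\beta=\frac12$ and $\kappa=\kappa'=\sqrt2$. Neither support has a gap, yet the walkers form two separate groups exactly when $t_f\le1/\pi$.

## VII. Summary and outlook

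We have studied the large $N$ limit of vicious Brownian bridges between arbitrary compactly supported distributions. The edge is the value of the variational problem (11), and the density is that of a stack of droplets. For piecewise flat data, each droplet is determined by finitely many logarithmic equations, whose simplest case is the flat-to-flat solution of Ref. [1]. When the boundary densities are bounded, these solutions are also the minimisers in Matytsin's formula for the HCIZ integral. The edge formula further gave a splitting criterion, with the sharp Hölder threshold $\alpha+\beta=1$.

Several questions remain open. We have not obtained a rate of convergence in Theorem 2, nor the order of the transition at the critical duration (3). It would also be useful to find the analogue of (1) for walkers above a wall, where it would describe vicious excursions.

## Appendix A: Proof of Lemma 1

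(a) Let $\chi$ be the signed measure equal to $t\tau$ on the positive axis and to the mirror image of $-(1-t)\sigma$ on the negative axis. Then

$$
x_t(\zeta)=x_t(\infty)+\int\frac{d\chi(e)}{\zeta-e},
$$

and $e\,d\chi(e)$ is a nonzero positive measure.

Suppose that $\zeta_1,\zeta_2\in\mathbb H$ are roots, with $\zeta_1=\zeta_2$ in the case of a double root. The second divided difference of $x_t$ at $\zeta_1,\bar\zeta_1,\zeta_2$ vanishes:

$$
\int\frac{(\bar\zeta_2-e)\,d\chi(e)}{|\zeta_1-e|^2|\zeta_2-e|^2}=0 .
$$

Taking the imaginary part shows that the term containing $\bar\zeta_2$ vanishes by itself. The remaining term is strictly negative, which is a contradiction.

At a root $\zeta\in\mathbb H$ we have $\int d\chi/|\zeta-e|^2=0$. Consequently

$$
x_t(\infty)-x=\int\frac{e\,d\chi(e)}{|\zeta-e|^2}>0,\qquad x-x_t(0)=|\zeta|^2\int\frac{d\chi(e)}{e\,|\zeta-e|^2}>0 .
$$

(b) By (7),

$$
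\pi^2t(1-t)\rho_D^2=\operatorname{Im}z\,|\operatorname{Im}w|=\int\Big(\frac{(p+q)\operatorname{Im}\zeta}{|\zeta-p|\,|\zeta+q|}\Big)^2d\Pi .
$$

The fraction is the sine of the angle at $\zeta$ in the triangle with vertices $-q$, $\zeta$ and $p$. It is therefore at most one.

(c) The functions $z_n,w_n$ converge locally uniformly in $\mathbb H$. If $\rho_D(x,t)>0$, the claim follows from Hurwitz's theorem.

Otherwise, suppose that $\rho_{D_n}(x_n,t_n)$ stays bounded below along a subsequence, with roots $\zeta_n=r_ne^{i\theta_n}$. Then $\operatorname{Im}z_n(\zeta_n)$ and $|\operatorname{Im}w_n(\zeta_n)|$ stay bounded below. These are the integrals, against $\hat\sigma_n$ and $\hat\tau_n$ respectively, of

$$
\frac{\sin\theta_n}{r_n/q+q/r_n+2\cos\theta_n}\le\frac12\tan\frac{\theta_n}2,\qquad
\frac{\sin\theta_n}{r_n/p+p/r_n-2\cos\theta_n}\le\frac12\cot\frac{\theta_n}2 .
$$

Hence $\theta_n$ stays away from $0$ and $\pi$. Tightness of $\hat\sigma_n$ then keeps $r_n$ away from $0$ and $\infty$. A limit point of $\zeta_n$ is thus a root in $\mathbb H$ for $D$, which is a contradiction. ∎

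## Appendix B: Proof of Theorem 2

By compactness, it suffices to consider sequences along which the empirical measures converge to some $\mu,\nu$, while $a_N\to a^*$ and $b_N\to b^*$. Let $h$ equal $\lambda_+$ on $(0,1)$, with $h(0)=a^*$ and $h(1)=b^*$. Let $L$ be the least concave majorant of $h$. We first show that $\lambda_N(t)\to L(t)$ in probability along any such sequence.

*Lower bound.* At each fixed time $s$, (K1) gives $\lambda_N(s)\ge h(s)-o(1)$ in probability. Between two fixed times, the top walker dominates a free bridge with the same endpoints, by (K2). That bridge fluctuates by $O(N^{-1/2})$. So $\lambda_N(t)$ lies asymptotically above every chord of $h$, and hence above $L(t)$.

*Upper bound.* Let $\ell\ge L$ be a line, and put $k=\lfloor\delta N\rfloor$ for a small $\delta>0$. By (K1), with probability tending to one, $\lambda_{N-k}\le\ell+\delta$ at all times. Given that path, the top $k$ walkers are non-intersecting bridges conditioned to stay above it.

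By (K2), they are dominated by $k$ bridges with all endpoints on the line $\ell+\delta+C\sqrt\delta$, conditioned to stay above $\ell+\delta$. Without this last conditioning, their deviations from the line are the eigenvalues of a $k\times k$ Hermitian Brownian bridge with variance parameter $1/N$. For a suitable absolute constant $C$, the norm of this matrix stays below $C\sqrt\delta$ with probability tending to one.

The conditioning is therefore negligible, and $\lambda_N\le\ell+\delta+2C\sqrt\delta$ with probability tending to one. Let $\delta\to0$ and optimise over $\ell$.

*Convergence of $\Lambda_N$.* Fix $N$ and repeat every endpoint $r$ times, with diffusion constant $1/(2rN)$. The function $\Lambda_N$ is concave, with end values $a_N$ and $b_N$. By what we have just proved and by Theorem 1, the top walker of this larger system tends to $\Lambda_N(t)$ as $r\to\infty$.

Choose $r_N$ so large that it is within $1/N$ of $\Lambda_N(t)$ with probability at least $\frac12$. The resulting sequence of systems has the same limits $\mu,\nu,a^*,b^*$, so its top walker tends to $L(t)$. Hence $\Lambda_N(t)\to L(t)$, and the theorem follows. ∎

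## Appendix C: Extracting a stack from a sequence of droplets

Let $D_n$ be droplets whose trapezoids lie in a fixed bounded set below $\ell$, and whose boundary measures converge to $\mu$ and $\nu$. Regard $\hat\tau_n$ and $\hat\sigma_n$ as measures on $\mathbb R$ in the variables $s=\ln p$ and $s'=\ln q$.

Their masses are the lengths of the bases, so $\omega_n=\hat\tau_n+\hat\sigma_n$ has bounded mass. The kernel in (6) is at most $e^{-|s-s'|}$. We select intervals $W_n^1,W_n^2,\dots$, called windows, passing to a subsequence at each step and finally to a diagonal subsequence.

*Choice of the windows.* Suppose that $r$ windows have been chosen. Let $\omega_n^r$ be the restriction of $\omega_n$ to their complement. We may assume that $\sup_s\omega_n^r([s,s+1])$ has a limit $\varepsilon_r$. If $\varepsilon_r=0$, we stop.

Otherwise, choose $s_n$ with $\omega_n^r([s_n,s_n+1])\to\varepsilon_r$. After translation by $-s_n$, we may assume that $\hat\tau_n$ and $\hat\sigma_n$ converge vaguely. Their limits $\hat\tau^{r+1}$ and $\hat\sigma^{r+1}$ have total mass at least $\varepsilon_r$. Take $W_n^{r+1}=[s_n-L_n,s_n+L_n]$, where $L_n\to\infty$ so slowly that:

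- the translated restrictions to the window converge weakly to these limits;
- the $\omega_n$-mass of $\{L_n<|s-s_n|\le2L_n\}$ tends to zero.

The second property, applied to the earlier windows, shows that their distance from $s_n$ diverges. We can therefore also require that the distances between windows diverge. Since the total mass is bounded, $\varepsilon_r\to0$.

*The limiting droplets.* We may assume that the order of any two windows is eventually fixed. Define $z^k(0)$ as the limit of $z_n(0)$ plus the $\hat\sigma_n$-mass to the left of $W_n^k$. Define $w^k(0)$ likewise, using $\hat\tau_n$.

By (5), the functions $z_n,w_n$, rescaled to the centre of $W_n^k$, converge to the functions $z^k,w^k$ built from these data. The corresponding trapezoids are ordered like the windows. They lie below $\ell$ and in a bounded set. Discard those $k$ for which $\hat\tau^k$ or $\hat\sigma^k$ vanishes, since they carry no mass in (6). The remaining droplets form a stack.

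*No mass is lost.* Pairs $(s,s')$ in two different windows among the first $r$ contribute $o(1)$ to $\Pi_n$. Pairs with at least one member outside these windows contribute at most $C\varepsilon_r+o(1)$, by the exponential bound on the kernel. Thus $\mu$ and $\nu$ differ from the boundary measures supplied by the first $r$ windows by a mass of at most $C\varepsilon_r$. Letting $r\to\infty$ completes the proof of Theorem 3. ∎
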